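\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Decentralized Composite Convex Optimization\\ in Every Bregman Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents that minimize the average of their convex losses plus a shared nonsmooth convex term, when the losses are smooth only \emph{relative to a Legendre kernel}. Poisson inverse problems and log-determinant models are of this type. On one machine the Bregman proximal gradient method converges for every kernel, whereas existing gossip methods put extra conditions on the kernel. We remove these conditions by means of an average-tracking scheme whose weights are all nonnegative. A first algorithm uses one gossip exchange per iteration and converges at rate $\mathcal O(1/k)$, and linearly under relative strong convexity. A second one uses a fixed number of exchanges and backtracking. It needs no information on the losses, and it matches the centralized rates up to absolute constants, in terms of the local curvature of the average loss. We prove a matching worst-case lower bound on communications. Both algorithms use one network parameter, and we show that no stationary linear mirror method can do without network information, even for scalar Poisson likelihoods.
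\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{P}\tag{P}
u^\star:=\inf_{x\in\dom h}\ u(x),\qquad u:=f+r,\qquad f:=\frac1m\sum_{i=1}^m f_i ,
\end{equation}
over a serverless network of $m\ge2$ agents. The convex loss $f_i$ is private to agent $i$. The convex, possibly nonsmooth term $r$ is common to all agents, and so is the \emph{kernel} $h$, a Legendre function on $\R^d$. For a function $\varphi$ differentiable at $y$, write
\[
D_\varphi(x,y):=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle,\qquad D:=D_h .
\]

Chen, Kuruzov, Scutari and Gasnikov \cite{datos} gave an adaptive decentralized method for \eqref{P} that does not need globally Lipschitz gradients. They motivate it by Poisson inverse problems and covariance estimation. These losses, however, blow up at the boundary of a cone, while the theory in \cite{datos} concerns losses that are finite on $\R^d$. Any Euclidean smoothness constant for them depends on how close the iterates come to that boundary.

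On a single machine the remedy is to measure curvature by $h$. If $D_f\le LD$, the Bregman proximal gradient method satisfies
\begin{equation}\label{central}
u(x^k)-u(x)\le L\,D(x,x^0)/k\qquad\text{for all }x\in\dom h,
\end{equation}
and it converges linearly if also $D_f\ge\mu D$ with $\mu>0$ \cite{bbt,lfn}. No regularity constant of $h$ enters. We ask whether gossip methods can give the same guarantee, and whether they can do so adaptively.

There are two obstacles. Bregman divergences obey no triangle inequality, so disagreement among agents cannot be treated as a small error. Also, exact decentralized methods subtract past gradients, and such a subtraction can leave the domain of the mirror map.

\subsection{Main contributions}
\textit{1. Algorithm design:} We show that a suitably damped dynamic average consensus puts a \emph{nonnegative} weight on every past input of every agent, while the total weight of each agent still tends to $1/m$ (Lemma~\ref{lem:pos}). When it is fed with upper models of the losses, every agent holds a convex combination of upper models. The analysis never has to bound a consensus error.

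\textit{2. Convergence guarantees:} With one exchange per iteration, we obtain $\mathcal O(1/k)$ and linear rates for \emph{every} Legendre kernel (Theorem~\ref{thm:fixed}). The bounds are on the objective $u$ at the agents' own points. Each agent uses its own smoothness constant, and the rate depends on the average of these constants.

\textit{3. Adaptivity:} With a number of exchanges per iteration that depends only on the network, a backtracking variant attains the centralized rates up to absolute constants and a geometrically decaying start-up term (Theorem~\ref{thm:adapt}). Its stepsize may double at every iteration. Only the local curvature of the average loss $f$ matters. The network may be anonymous and time-varying.

\textit{4. Lower bounds:} On every graph, span methods need order $d_{\mathcal G}\,LD(x^\star,x^0)/\varepsilon$ rounds to reach accuracy $\varepsilon$, where $d_{\mathcal G}$ is the diameter. There is an analogue under relative strong convexity (Theorem~\ref{thm:lower}). Our round complexity is thus optimal in the worst case over networks. Moreover, stationary linear mirror methods with network-independent coefficients fail on scalar Poisson problems, however small the stepsize (Theorem~\ref{thm:imp}). In the Euclidean case such methods do work \cite{nids}.

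\subsection{Related works}
\textit{1. Centralized Bregman methods:} The rate \eqref{central} cannot be improved for general kernels \cite{dtab}. Averaging upper models built at past points is the idea behind MISO \cite{miso}, its Bregman version \cite{finito}, and the delay-tolerant Bregman method of \cite{cimr}. We borrow this idea. Those methods rely on a server that replaces each old model exactly, an operation that gossip does not provide.

\textit{2. Decentralized Bregman methods:} Classical analyses such as \cite{daw} use strongly convex kernels, bounded gradients and vanishing stepsizes. Later ones commonly require $\nabla h$ to be Lipschitz or $D$ to be convex in its second argument; see the review in \cite{hruc}. The work closest to ours is \cite{hruc}. It proves stationarity rates for mirror gradient tracking, allows nonconvex losses, and assumes that $\nabla^2h$ is uniformly continuous in a relative sense. That condition holds for Burg's entropy plus a quadratic, but fails for Burg's entropy itself. The method of \cite{sdbpg} couples Bregman steps with Euclidean multipliers and bounds disagreement and proximal residuals. Bregman primal-dual splitting \cite{jv} applies once the kernel is strongly convex, and bounds a Lagrangian gap. We know of no earlier gossip method with a guarantee of the form \eqref{central} for all kernels.

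\textit{3. Decentralized Euclidean methods:} Adaptive stepsizes are developed in \cite{datos,datos2,lsfree,xag,adt}. In particular, \cite{datos2} allows private nonsmooth terms and summable stepsize increases, and proves linear convergence under partial smoothness. Accelerated rates in terms of the constants of $f$ are known when those constants are given \cite{mudag}; by Theorem~\ref{thm:lower}, acceleration is impossible in our setting. Our tracking recursion is dynamic average consensus \cite{zm} applied to a moving average, a combination also used in stochastic optimization \cite{mt}. What is new is its sign pattern and the use we make of it. Without damping, with a Euclidean kernel and a common stepsize, Algorithm~\ref{alg:fixed} reduces to proximal exact diffusion \cite{arys}.

On a fixed graph, labeled agents could instead emulate a server over a spanning tree. As in the works above, our interest is in methods that need no such routing.

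\section{Algorithm Design}
Let $\Omega:=\operatorname{int}\dom h$, $u_i:=f_i+r$ and $J:=\one\one^\top/m$. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order.

\begin{assumption}\label{ass:f}
(\textbf{i}) $h$ is Legendre: closed, proper, convex, essentially smooth, and strictly convex on $\Omega$. (\textbf{ii}) $r$ and the $f_i$ are closed, proper and convex, and each $f_i$ is finite and differentiable on $\Omega$. (\textbf{iii}) Each $u_i$ is bounded below on $\dom h$. (\textbf{iv}) The agents share a starting point $x^0\in\Omega\cap\dom r$.
\end{assumption}

\begin{assumption}\label{ass:W}
The graph $\mathcal G$ is undirected and connected. The gossip matrix $W\succeq0$ is symmetric and stochastic, and for $i\ne j$ we have $W_{ij}>0$ exactly when $(i,j)$ is an edge.
\end{assumption}

An example is the lazy Metropolis matrix, with $W_{ij}=1/(2\max\{\deg i,\deg j\})$ on edges \cite{nor}. Define
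\[
\chi:=\frac1{1-\|W-J\|},\qquad g:=u-u^\star,\qquad \mathcal X:=\dom h\cap\dom u,\qquad
\Gamma:=u^\star-\frac1m\sum_i\inf_{\dom h}u_i\ \ge0 .
\]
The heterogeneity $\Gamma$ will appear only in start-up terms. We shift each $f_i$ so that $\inf_{\dom h}u_i=0$, and hence $u^\star=\Gamma$. If $|mp_j-1|\le\eta$ for all $j$, then for $x,y\in\mathcal X$,
\begin{equation}\label{imb}
\sum_jp_j\big(u_j(y)-u_j(x)\big)\ \ge\ (1-\eta)u(y)-(1+\eta)u(x)\ =\ (1-\eta)g(y)-(1+\eta)g(x)-2\eta\Gamma .
\end{equation}

\noindent\textbf{Fact} (\cite[Secs.~23, 26, 27]{rock}, \cite{ct}): Let $M=\psi+\ell h$, where $\ell>0$ and $\psi$ is closed, convex and finite at some point of $\Omega$. Then $M$ has a minimizer if and only if it is coercive, that is, $M\ge c\|\cdot\|-c'$ for some $c>0$. In that case the minimizer $x^+$ is unique, lies in $\Omega$, and
\begin{equation}\label{three}
M(x^+)+\ell D(x,x^+)\le M(x)\qquad\text{for all }x\in\dom h .
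\end{equation}
In particular, $D(\cdot,y)$ is coercive for $y\in\Omega$. We also use that closed convex functions are continuous along segments. Hence, for $y\in\Omega$, bounds such as $\mu D(\cdot,y)\le D_f(\cdot,y)\le LD(\cdot,y)$ extend from $\Omega$ to $\dom h$.

\subsection{A tracking scheme with nonnegative weights}
Fix $\beta\in(0,1/2]$ and put $q:=1-\beta$. Let $P_0,P_1,\dots$ be doubly stochastic matrices, and let row $i$ of $\V^k$ be the input of agent $i$ at time $k$. Starting from $\Z^0=\V^0$ and $\Y^0=P_0\V^0$, set
\begin{equation}\label{filter}
\Z^k=q\Z^{k-1}+\beta\V^k,\qquad \Y^k=P_k\big(\Y^{k-1}+\Z^k-\Z^{k-1}\big).
\end{equation}
Write $\Phi_{k,s}:=P_k\cdots P_s$, $\beta_0:=1$, and $\beta_t:=\beta$ for $t\ge1$. The coefficient of $\V^t$ in $\Z^k$ is $w^{k,t}:=\beta_tq^{k-t}$, and $\sum_{t\le k}w^{k,t}=1$. Unrolling \eqref{filter} gives
\begin{equation}\label{weights}
\Y^k=\sum_{t=0}^kC^{k,t}\V^t,\qquad
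C^{k,t}:=\beta_t\Big(\Phi_{k,t}-\beta\sum_{s=t+1}^kq^{s-t-1}\Phi_{k,s}\Big),\qquad
\sum_{t=0}^kC^{k,t}=\Phi_{k,0}.
\end{equation}
The last identity follows by taking a constant input.

The signs of these weights are governed by a grounded Laplacian eigenvalue. Let $W^{(j)}$ be $W$ with row and column $j$ deleted, and put
\[
\beta^\star:=\min_j\lambda_{\min}\big(I-W^{(j)}\big).
\]

\begin{lemma}\label{lem:pos}
\textbf{(a)} If $P_k=W$ for all $k$ and $\beta\le\beta^\star$, then $\|W-J\|\le q$ and $C^{k,t}\ge0$ for all $t\le k$.

\textbf{(b)} If $\beta=1/2$ and $|m(P_k)_{ij}-1|\le1/4$ for all $i,j,k$, then $|m(\Phi_{k,s})_{ij}-1|\le4^{-(k-s+1)}$ and
\begin{equation}\label{sandwich}
\tfrac12w^{k,t}J\ \le\ C^{k,t}\ \le\ \tfrac32w^{k,t}J .
\end{equation}
\end{lemma}

\begin{proof}
(a) Here $C^{k,t}=\beta_tWB_{k-t}$, where $B_n:=W^n-\beta\sum_{s<n}q^{n-1-s}W^s$. It suffices to show that $B_n\ge0$.

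Fix $j$. By eigenvalue interlacing, $\|W-J\|\le\lambda_{\max}(W^{(j)})\le q$. The sequence $p_s:=(W^s)_{jj}$ is nonincreasing because $0\preceq W\preceq I$. From $B_0=I$ and $B_n=qB_{n-1}+W^n-W^{n-1}$ we get
\[
q^{-n}(B_n)_{jj}=1-\sum_{s=1}^nq^{-s}(p_{s-1}-p_s).
\]
For $z\in(q,1)$, the spectral theorem and Cramer's rule give
\[
\sum_{s\ge1}z^{-s}(p_{s-1}-p_s)=\big[(I-W)(zI-W)^{-1}\big]_{jj}=1+(1-z)\frac{\det(zI-W^{(j)})}{\det(zI-W)}<1 .
\]
Indeed, the numerator is positive, and the denominator is negative since exactly one eigenvalue of $W$ exceeds $z$. The terms of the series are nonnegative, so letting $z\downarrow q$ yields $(B_n)_{jj}\ge0$.

For $i\ne j$, let $F_s$ be the probability that the Markov chain $W$ started at $i$ first visits $j$ at time $s$. Then $(W^n)_{ij}=\sum_{s\le n}F_s(W^{n-s})_{jj}$. The sequence $(B_n)$ is the convolution of $(W^n)$ with a scalar sequence, so $(B_n)_{ij}=\sum_{s\le n}F_s(B_{n-s})_{jj}\ge0$.

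(b) Double stochasticity gives $\Phi_{k,s}-J=(P_k-J)\cdots(P_s-J)$, which proves the first bound. Put $n=k-t$. Replacing every $\Phi$ by $J$ in the formula for $C^{k,t}$ gives $w^{k,t}J$, and changes each entry by at most
\[
\frac{\beta_t}m\Big(4^{-n-1}+\sum_{l=1}^n2^{-(n-l+1)}4^{-l}\Big)=\frac{w^{k,t}}m\Big(2^{-n-2}+\frac{1-2^{-n}}2\Big)\le\frac{w^{k,t}}{2m}.\qedhere
\]
\end{proof}

\subsection{A decentralized implementation}
For now, each agent knows a smoothness constant of its own loss. In the applications of Sec.~\ref{sec:app} it is a count read off the local data.

\begin{assumption}\label{ass:L}
Agent $i$ knows $L_i>0$ such that $\mu_iD\le D_{f_i}\le\delta L_iD$ on $\Omega\times\Omega$, for some $\delta<1$ and $\mu_i\ge0$. Neither $\delta$ nor $\mu_i$ needs to be known.
\end{assumption}

Let $\bar L$ and $\bar\mu$ be the averages of the $L_i$ and of the $\mu_i$. At its iterate $x_j^t$, agent $j$ forms the upper model
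\[
\tilde u_j^t(x):=r(x)+f_j(x_j^t)+\langle\nabla f_j(x_j^t),x-x_j^t\rangle+L_jD(x,x_j^t).
\]
Up to a constant this equals $r+L_jh-\langle v_j^t,\cdot\rangle$, with $v_j^t:=L_j\nabla h(x_j^t)-\nabla f_j(x_j^t)$. Models can therefore be averaged by exchanging $d+1$ numbers, which leads to Algorithm~\ref{alg:fixed}.

\begin{algorithm}[ht]
\caption{Nonnegative Surrogate Tracking}\label{alg:fixed}
\textbf{Data:} mixing matrix $P$; damping $\beta$; warm-up length $k_0\ge0$; $x_i^0=x^0$; $\ell^{-1}=(L_1,\dots,L_m)^\top$; $k=0$.
\begin{algorithmic}[1]
\State \texttt{(S.1) Local model:} $v_i^k=L_i\nabla h(x_i^k)-\nabla f_i(x_i^k)$.
\State \texttt{(S.2) Communication:} compute $\Y^k$ by \eqref{filter} with $P_k=P$, and $\ell^k=P\ell^{k-1}$.
\State \texttt{(S.3) Bregman step:} if $k<k_0$, set $x_i^{k+1}=x^0$. Otherwise set
\[
x_i^{k+1}=\argmin_x\big\{r(x)+\ell_i^kh(x)-\langle y_i^k,x\rangle\big\}.
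\]
\State \texttt{(S.4)} Increase $k$ and repeat.
\end{algorithmic}
\end{algorithm}

We use two choices of $(P,\beta)$. In both, $k_0$ is any integer such that
\begin{equation}\label{eta}
\eta:=m\|P-J\|^{k_0+1}\le\beta/2 .
\end{equation}

\noindent\textit{Single exchange:} $P=W$ and $\beta\le\beta^\star$. The test vector $\one-e_j$ and the bound $W_{jj}\ge1/m$ show that $\beta^\star\le1/m$. So \eqref{eta} holds once $k_0\ge\beta^{-1}\log(2/\beta^2)$, and $\beta$ is the only parameter.

For lazy Metropolis weights, $\beta^\star\ge1/(12m^2)$, so an upper bound on $m$ suffices to choose $\beta$. To see this, recall that the degrees along a shortest path sum to at most $3m$. The inverse weights along it then sum to at most $12m$. If $v_j=0$, Cauchy--Schwarz gives $v_i^2\le12m\,v^\top(I-W)v$ for each $i$, and we sum over $i$.

\smallskip
\noindent\textit{Chebyshev mixing} (cf.\ \cite{scaman}): $\beta=1/2$ and $P=(I+\mathsf C_T(W/\lambda))/(1+\mathsf C_T(1/\lambda))$. Here $\mathsf C_T$ is the Chebyshev polynomial of degree $T$ and $\lambda:=1-1/(2\chi)$. Since $\mathsf C_T(1/\lambda)\ge\frac12(1+\chi^{-1/2})^T$, we can take
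\begin{equation}\label{T}
T=\mathcal O(\sqrt\chi\,\log m)\qquad\text{with}\qquad\|P-J\|\le1/(4m).
\end{equation}
One multiplication by $P$ costs $T$ rounds, and \eqref{eta} holds for every $k_0\ge0$.

\subsection{Convergence guarantees}
Let $\pi_i:=L_i/(m\bar L)$, $\ \bar x_i^K:=\frac1K\sum_{n=1}^Kx_i^{k_0+n}$, and $\Delta(x):=\bar LD(x,x^0)+\eta\Gamma$.

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{ass:f}--\ref{ass:L} hold, and run Algorithm~\ref{alg:fixed} with either choice above.

\textbf{(a)} Every iterate is well defined and lies in $\Omega\cap\dom r$.

\textbf{(b)} For all $K\ge1$ and $x\in\mathcal X$,
\[
\sum_i\pi_i\big(u(\bar x_i^K)-u^\star\big)\ \le\ 3\big(u(x)-u^\star\big)+\frac{5\Delta(x)}{\beta K}.
\]

\textbf{(c)} If $x^\star\in\dom h$ solves \eqref{P}, then for every agent $i$ and every $n\ge0$,
\[
u(x_i^{k_0+n+1})-u^\star+\bar LD(x^\star,x_i^{k_0+n+1})\ \le\ \frac{7\Delta(x^\star)}\beta\Big(1+\frac{\beta\bar\mu}{3\bar L}\Big)^{-n}.
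\]
\end{theorem}

The kernel enters only through $D(x,x^0)$, as in \eqref{central}. The term $\eta\Gamma$ decays geometrically in $k_0$, and the warm-up needs no new gradients. Part (b) with $x=x^\star$ is the $\mathcal O(1/K)$ rate. Other choices of $x$ cover problems with no solution in $\dom h$.

\subsection{Proof of Theorem~\ref{thm:fixed}}
For both choices, $P\succeq0$ is symmetric, $\|P-J\|\le q$, and $C^{k,t}\ge0$ by Lemma~\ref{lem:pos}.

\textit{Proof of statement (a):} Suppose the iterates up to time $k$ lie in $\Omega$. By \eqref{weights}, the objective in \texttt{(S.3)} equals, up to a constant, the convex combination
\[
M_i^k:=\sum_{t\le k}\sum_jC^{k,t}_{ij}\,\tilde u_j^t .
\]
On $\dom h$, Assumption~\ref{ass:L} gives
\begin{equation}\label{model}
u_j+(1-\delta)L_jD(\cdot,x_j^t)\ \le\ \tilde u_j^t\ \le\ u_j+(L_j-\mu_j)D(\cdot,x_j^t).
\end{equation}
Hence $M_i^k$ is coercive, and the Fact completes the induction.

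\smallskip
\textit{A recursion for (b) and (c):} For $t\ge1$, $C^{k,t}$ depends only on $k-t$; call it $H_{k-t}$. Induction on $n$ using \eqref{weights} gives
\[
\sum_{l<n}H_l=\beta\sum_{s<n}q^{n-1-s}P^{s+1}=(1-q^n)J+\Xi_n,\qquad \Xi_n:=\beta\sum_{s<n}q^{n-1-s}(P^{s+1}-J)\succeq0 .
\]
Since $\Xi_n\to0$, the $H_l$ sum to $J$, and $R_n:=\sum_{l\ge n}H_l=q^nJ-\Xi_n$. As $R_n\ge0$, the diagonal entries of $\Xi_n$ are at most $q^n/m$. As $\Xi_n\succeq0$, the same bound holds for the absolute value of every entry. Thus
\begin{equation}\label{tail}
\sum_{l\ge0}H_l=J,\qquad 0\le R_n\le2q^nJ .
\end{equation}

Fix $x\in\mathcal X$ and $k=k_0+n$. Put $g_i^n:=g(x_i^{k+1})$ and $d_i^n:=D(x,x_i^{k+1})$. Apply \eqref{three} to $M_i^k$. Use the lower bound of \eqref{model} at $x_i^{k+1}$ and the upper bound at $x$. Because the weights are nonnegative,
\[
\sum_j(P^{k+1})_{ij}\big(u_j(x_i^{k+1})-u_j(x)\big)+\ell_i^kd_i^n\ \le\ \sum_{t\le k}\sum_jC_{ij}^{k,t}(L_j-\mu_j)D(x,x_j^t).
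\]
By \eqref{eta}, $|m(P^{k+1})_{ij}-1|\le\eta q^n$, and so $\ell_i^k\ge(1-\eta q^n)\bar L$. The iterates with $t\le k_0$ all equal $x^0$, and their total weight is
\[
P^{k+1}-\sum_{l<n}H_l=(P^{k+1}-J)+R_n\le(\eta+2)q^nJ .
\]
Using \eqref{imb} and $\eta\le1/4$, we obtain
\begin{equation}\label{key}
(1-\eta q^n)(g_i^n+\bar Ld_i^n)\ \le\ \sum_{s<n}\sum_j(H_{n-1-s})_{ij}(L_j-\mu_j)d_j^s+\tfrac94\Delta(x)q^n+\tfrac54g(x).
\end{equation}
Define $\omega_0:=1$ and $\omega_{n+1}:=(1-\eta q^n)\omega_n$. This sequence is nonincreasing, and $\omega_n\ge1-\eta/\beta\ge1/2$.

\smallskip
\textit{Proof of statement (b):} Multiply \eqref{key} by $\omega_n\pi_i$ and sum over $i$ and $n<K$. On the left, $d_j^s$ has coefficient $\omega_{s+1}\pi_j\bar L=\omega_{s+1}L_j/m$. By \eqref{tail}, its coefficient on the right is at most
\[
\omega_{s+1}L_j\sum_i\pi_i\sum_{l\ge0}(H_l)_{ij}=\omega_{s+1}L_j/m .
\]
These terms can therefore be dropped, which leaves
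\[
\frac12\sum_{n<K}\sum_i\pi_ig_i^n\le\frac{9\Delta(x)}{4\beta}+\frac54Kg(x).
\]
Convexity of $u$ gives (b).

\smallskip
\textit{Proof of statement (c):} Take $x=x^\star$ and $\gamma:=1+\beta\bar\mu/(3\bar L)$, so that $1-q\gamma\ge2\beta/3$. By \eqref{tail},
\[
\sum_{l\ge0}\gamma^{l+1}H_l=J+(\gamma-1)\sum_{n\ge0}\gamma^nR_n\le\Big(1+\frac{2(\gamma-1)}{1-q\gamma}\Big)J\le\Big(1+\frac{\bar\mu}{\bar L}\Big)J .
\]
Let $A_n:=\max_{s\le n}\max_i\gamma^s(g_i^s+\bar Ld_i^s)$ and $A_{-1}:=0$. After multiplication by $\gamma^n$, the double sum in \eqref{key} is at most $(1+\bar\mu/\bar L)(1-\bar\mu/\bar L)A_{n-1}\le A_{n-1}$. Hence
\[
\omega_{n+1}A_n\le\omega_nA_{n-1}+\tfrac94\Delta(x^\star)(q\gamma)^n .
\]
Summing gives $A_n\le\frac92\Delta(x^\star)/(1-q\gamma)\le7\Delta(x^\star)/\beta$. \hfill$\square$

\section{From Known Constants to Backtracking}
We now replace Assumptions~\ref{ass:W} and~\ref{ass:L} by the following.

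\begin{assumption}\label{ass:T}
(\textbf{i}) For every compact $S\subset\Omega$ there is $L_S<\infty$ with $D_f\le L_SD$ on $S\times S$. (\textbf{ii}) The agents know $T$ such that any block of $T$ rounds can implement multiplication by a doubly stochastic matrix $P$ with $|mP_{ij}-1|\le1/4$ for all $i,j$. The matrix may change from block to block.
\end{assumption}

On a fixed graph, (ii) holds with $T$ as in \eqref{T}. On a time-varying, possibly directed network with doubly stochastic weights, $T$ is a mixing time. Since all $P_{ij}$ are positive, $T$ rounds of local min-consensus compute an exact network-wide minimum, in any total order and without labels. We use this to keep a common iterate $x^k$.

Take $\beta=1/2$. For $\varphi\in\{h,f,f_1,\dots,f_m\}$ define
\[
\cD^k_\varphi(x):=\sum_{t\le k}w^{k,t}D_\varphi(x,x^t),\qquad\text{so that}\qquad 2\cD_\varphi^{k+1}=\cD^k_\varphi+D_\varphi(\cdot,x^{k+1}).
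\]
This is $\varphi$ minus an affine function, so it is stored in $d+1$ numbers.

\begin{algorithm}[ht]
\caption{Nonnegative Surrogate Tracking with backtracking}\label{alg:adapt}
\textbf{Data:} $x^0$; any $\bar\alpha>0$; any $k_0\ge0$; $k=0$.
\begin{algorithmic}[1]
\State \texttt{(S.1) Communication:} compute $\Y^k$ by \eqref{filter} with $\beta=1/2$ and $v_i^k=\nabla f_i(x^k)$. If $k<k_0$, set $x^{k+1}=x^0$ and go to \texttt{(S.4)}.
\State \texttt{(S.2) Min-consensus:} let $y^k$ be the lexicographically smallest row of $\Y^k$.
\State \texttt{(S.3) Line-search:} start from $\alpha=\bar\alpha$ if $k=k_0$, and from $\alpha=2\alpha^{k-1}$ otherwise. Halve $\alpha$ until
\[
F_\alpha:=\alpha\big(r+\langle y^k,\cdot\rangle\big)+\cD_h^k
\]
has a minimizer $x(\alpha)$ and
\[
2\alpha\max_i\sum_jP_{ij}\,\cD^k_{f_j}(x(\alpha))\ \le\ \cD_h^k(x(\alpha)).
\]
Each test uses one gossip block $P$ and one max-consensus, both on scalars. Set $\alpha^k=\alpha$ and $x^{k+1}=x(\alpha)$.
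\State \texttt{(S.4)} Increase $k$ and repeat.
\end{algorithmic}
\end{algorithm}

Let $\theta^K:=\sum_{k=k_0}^{k_0+K-1}\alpha^k$, $\ \bar x^K:=\frac1{\theta^K}\sum_{k=k_0}^{k_0+K-1}\alpha^kx^{k+1}$, and $e_0:=4^{-k_0}\bar\alpha\Gamma$.

\begin{theorem}\label{thm:adapt}
Let Assumptions~\ref{ass:f} and~\ref{ass:T} hold, and run Algorithm~\ref{alg:adapt}.

\textbf{(a)} Every line-search terminates, and for all $K\ge1$ and $x\in\mathcal X$,
\[
u(\bar x^K)-u^\star\le2\big(u(x)-u^\star\big)+\frac{3\big(D(x,x^0)+e_0\big)}{\theta^K}.
\]
If $x^\star\in\dom h$ solves \eqref{P}, then $D(x^\star,x^k)\le\rho:=D(x^\star,x^0)+e_0$ for all $k$.

\textbf{(b)} Suppose $D_f\le LD$ on $S\times S$ with $L>0$. Here either $S=\Omega$, or $S=\{y\in\Omega:D(x^\star,y)\le\rho'\}$ is compact for a solution $x^\star\in\Omega$ and some $\rho'>\rho$. Put $n_0:=\lceil|\log_2(5L\bar\alpha)|\rceil$. Then $\alpha^k\ge1/(5L)$ for $k\ge k_0+n_0$, and so $\theta^K\ge(K-n_0)/(5L)$. Computing $\bar x^K$ takes $K$ gradients per agent and at most $T(k_0+6K+2n_0)$ rounds.

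\textbf{(c)} If in addition $D_f\ge\mu D$ on $S\times S$ with $\mu>0$, and $x^\star\in\dom h$ is a solution, then for $n\ge n_0$,
\[
u(x^{k_0+n+1})-u^\star\le17L\rho\Big(1-\frac\mu{20L}\Big)^{n-n_0}.
\]
\end{theorem}

The ball $S$ in (b) is compact whenever $\dom h^*$ is open, because it is then the image under $\nabla h^*$ of a compact sublevel set of $h^*-\langle\cdot,x^\star\rangle$. This covers the Euclidean, Shannon, Burg and log-determinant kernels.

The theorem also adds to the Euclidean theory of \cite{datos,datos2}. It bounds the objective at a feasible point. Its constant $L$ is that of the average loss on a ball determined by $x^0$, $x^\star$ and $e_0$. Stepsize increases need not be summable, and linear convergence holds for every shared $r$. The price is Assumption~\ref{ass:f}(iii), knowledge of $T$, and $\mathcal O(T)$ rounds per iteration.

\smallskip
\textit{Proof of statement (a):} Fix $k=k_0+n$, and let $y^k$ be row $i$ of $\Y^k$. Put
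\[
p_j:=(\Phi_{k,0})_{ij},\qquad N:=\sum_{t\le k}\sum_jC_{ij}^{k,t}D_{f_j}(\cdot,x^t).
\]
Since each $D_{f_j}$ is nonnegative, \eqref{weights} and \eqref{sandwich} give, on $\mathcal X$,
\begin{equation}\label{rep}
F_\alpha=\alpha\sum_jp_ju_j-\alpha N+\cD_h^k+\text{const},\qquad \tfrac12\cD_f^k\le N\le\tfrac32\cD_f^k .
\end{equation}
The maximum in the test lies between $\frac34\cD^k_f(x(\alpha))$ and $\frac54\cD_f^k(x(\alpha))$. So passing the test implies $\alpha N\le\cD^k_h$ at $x(\alpha)$. Call $\alpha$ \emph{safe} if $x(\alpha)$ exists and $5\alpha\cD_f^k\le2\cD_h^k$ at $x(\alpha)$. A safe $\alpha$ passes the test, whatever block $P$ is used.

We first show that all small $\alpha$ are safe. The function $\cD_h^k$ is coercive and $r$ has an affine minorant. Hence the $F_\alpha$ are coercive, uniformly for small $\alpha$. By \eqref{three} with $x=x^0$, both $\|x(\alpha)\|$ and $D(x^0,x(\alpha))$ stay bounded as $\alpha\downarrow0$. Now
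\[
D(x^0,y)=h(x^0)+h^*(\nabla h(y))-\langle\nabla h(y),x^0\rangle
\]
is a coercive function of $\nabla h(y)$, because $x^0\in\Omega$. So $\nabla h(x(\alpha))$ is bounded too. By essential smoothness, these points $x(\alpha)$ lie in a compact subset of $\Omega$, which we enlarge to contain $x^0,\dots,x^k$. Assumption~\ref{ass:T}(i) now shows that small $\alpha$ are safe, so the line-search terminates.

Every trial at iteration $k$ satisfies $\alpha\le2^n\bar\alpha$. Let $\alpha$ be any number in $(0,2^n\bar\alpha]$ that passes the test. Apply \eqref{three} to \eqref{rep}, and then \eqref{imb} with $\eta=4^{-k-1}$. Since $2\alpha4^{-k-1}\Gamma\le2^{-n-1}e_0$,
\begin{equation}\label{step}
\tfrac34\alpha\,g(x(\alpha))+D(x,x(\alpha))\ \le\ \cD_h^k(x)-\tfrac\alpha2\cD_f^k(x)+\tfrac54\alpha\,g(x)+2^{-n-1}e_0 .
\end{equation}
Write $U^k:=\cD_h^k(x)$, so that $U^{k_0}=D(x,x^0)$. Taking $\alpha=\alpha^k$ and adding $U^k$ to both sides gives
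\begin{equation}\label{lyap}
\tfrac34\alpha^kg(x^{k+1})+2U^{k+1}\ \le\ 2U^k-\tfrac{\alpha^k}2\cD_f^k(x)+\tfrac54\alpha^kg(x)+2^{-n-1}e_0 .
\end{equation}
Summation and convexity of $u$ prove the first bound. For $x=x^\star$, \eqref{step} gives
\[
D(x^\star,x(\alpha))\le\max_{t\le k}D(x^\star,x^t)+2^{-n-1}e_0 .
\]
By induction on $n$, $D(x^\star,x(\alpha))\le\rho$ for every $\alpha\le2^n\bar\alpha$ that passes the test. This proves the second bound.

\smallskip
\textit{Proof of statement (b):} We claim that every $\alpha$ in $\mathcal I:=(0,\min\{2^n\bar\alpha,2/(5L)\}]$ is safe. If $S=\Omega$, then \eqref{rep} gives $F_\alpha\ge(1-\frac32\alpha L)\cD_h^k+\text{const}$. So $x(\alpha)$ exists, and it is safe because $\cD_f^k\le L\cD^k_h$.

Now let $S$ be the compact ball. It contains all past iterates. For $\alpha\in\mathcal I$ such that $x(\alpha)$ exists, we therefore have
\[
x(\alpha)\in S\quad\Longrightarrow\quad\alpha\text{ is safe}\quad\Longrightarrow\quad D(x^\star,x(\alpha))\le\rho<\rho' .
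\]
The safe set is nonempty by (a). It is closed in $\mathcal I$, because $S$ is compact and, by lower semicontinuity, a limit of minimizers of $F_{\alpha'}$ as $\alpha'\to\alpha>0$ minimizes $F_\alpha$.

It is also open in $\mathcal I$. If $x(\alpha)$ exists, then $F_\alpha$ is coercive. We have $F_{\alpha'}\ge(\alpha'/\alpha)F_\alpha$ for $\alpha'\le\alpha$, and $F_{\alpha'}\ge F_\alpha-c(\alpha'-\alpha)(1+\|\cdot\|)$ for $\alpha'\ge\alpha$ and a constant $c$. So $x(\alpha')$ exists and is bounded for $\alpha'$ near $\alpha$, and it tends to $x(\alpha)$ by uniqueness. For safe $\alpha$ this limit is an interior point of $S$, so nearby $\alpha'\in\mathcal I$ are safe. Since $\mathcal I$ is connected, the claim follows.

Every rejected trial thus exceeds $2/(5L)$. By induction, $\alpha^{k_0+n}\ge\min\{2^n\bar\alpha,1/(5L)\}$. The first $K$ line-searches make at most $2K+\log_2(\bar\alpha/\alpha^{k_0+K-1})\le2K+n_0$ trials, each costing at most $2T$ rounds. Steps \texttt{(S.1)} and \texttt{(S.2)} cost $T(k_0+2K)$ rounds in total.

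\smallskip
\textit{Proof of statement (c):} Let $x=x^\star$ and $\nu:=1-\mu/(20L)\ge19/20$. By \eqref{lyap}, $U^{k+1}\le(1-\alpha^k\mu/4)U^k+2^{-n-2}e_0$. For $n\ge n_0$ this gives
\[
U^{k_0+n}\le\nu^{n-n_0}\Big(D(x^\star,x^0)+e_0\sum_{s\ge0}2^{-s-2}\nu^{-s-1}\Big)\le\nu^{n-n_0}\rho .
\]
Using \eqref{lyap} once more, $\frac3{20L}g(x^{k+1})\le\frac52\rho\,\nu^{n-n_0}$. \hfill$\square$

\smallskip
\noindent\textit{When $T$ is unknown:} Restart Algorithm~\ref{alg:adapt} from $x^0$ on epochs of $2^s$ rounds, with plain gossip blocks of length $T_s$, where $T_s\uparrow\infty$ as slowly as desired. Report the output of the last completed epoch. Early epochs may fail, but nothing is carried over from them, and all late epochs satisfy Assumption~\ref{ass:T}(ii). In the setting of (b), with a solution in $\dom h$, the error after $t$ rounds is then $\mathcal O(T_{\lfloor\log_2t\rfloor}/t)$ as $t\to\infty$. This version uses no information on the network or the losses.

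\section{Lower Bounds}
\subsection{Communication rounds}
Let $r=0$, $\dom h=\R^d$ and $x^0=0$. We combine the oracle models of \cite{scaman} and \cite{dtab}. In a \emph{span method}, agent $i$ holds a subspace of $\R^d$, initially $\{0\}$. Between rounds it may add $\nabla f_i(v)$, $\nabla h(v)$ or $\nabla h^*(v)$ to the subspace, for any $v$ in it, as often as it likes. In a round it adds the subspaces of its neighbors. Its output belongs to its subspace. Both of our algorithms are span methods.

\begin{theorem}\label{thm:lower}
Let $\mathcal G$ be any connected graph, $L,R>0$, $0\le\mu\le L/2$ and $n\ge2$. Put $\sigma:=\mu/(L-\mu)$. There is an instance satisfying Assumption~\ref{ass:f}, with $\mu D\le D_f\le LD$, $D(x^\star,0)\le R$ and $\Gamma\le\mu R$, on which every output $x$ of a span method after fewer than $(n-1)d_{\mathcal G}$ rounds satisfies
\[
u(x)-u^\star\ \ge\ \frac{(L-\mu)R}{6\sum_{k<n}(1+2\sigma)^k}.
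\]
The instance also satisfies Assumption~\ref{ass:L} with $\bar L\le3L$ and $\bar\mu=\mu$.
\end{theorem}

For small $\varepsilon$, reaching accuracy $\varepsilon$ thus takes at least order $d_{\mathcal G}LR/\varepsilon$ rounds if $\mu=0$, and order $d_{\mathcal G}(L/\mu)\log(\mu R/\varepsilon)$ rounds if $\mu>0$. Theorem~\ref{thm:adapt}, and Theorem~\ref{thm:fixed} with Chebyshev mixing, attain these bounds with $T$ in place of $d_{\mathcal G}$. They are therefore optimal whenever $\sqrt\chi\log m=\mathcal O(d_{\mathcal G})$. This includes bounded-degree expanders. It also includes a cubic expander on $N$ vertices with each edge replaced by a path of length $\ell\le N$, for which Cheeger's inequality gives $\chi=\mathcal O(\ell^2)$. On paths and rings the gap is a factor $\log m$.

\begin{proof}
We split a chain between two distant agents, as in \cite{as,scaman}, and use a nearly nonsmooth loss, as in \cite{dtab}. The extra difficulty is that every agent can query the kernel. We symmetrize the kernel so that it dominates the chain but reveals no new coordinate.

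Work in $\R^n$ with the convention $x_0:=1$. Let $c_k:=(1+2\sigma)^{n-k}$, $\Sigma:=\sum_{k=1}^nc_k\ge n$ and $\nu:=1/(8\Sigma)$. Note that $c_0=1+2\sigma\Sigma$. Let $\phi(t)$ equal $0$ for $t\le0$, $t^2/(4\nu)$ on $[0,2\nu]$, and $t-\nu$ for $t\ge2\nu$. It is convex and $C^1$, and $t-\nu\le\phi(t)\le\max\{t,0\}$. Set
\[
\phi_k(x):=c_k\phi(x_{k-1}-x_k),\qquad h(x):=\sum_{k=1}^n\big[\phi_k(x)+c_k\phi(x_{k-1}+x_k)\big]+\frac\nu2\|x\|^2 .
\]
This $h$ is Legendre. Choose agents $a,b$ at distance $d_{\mathcal G}$, and let
\[
f_a:=\sigma h+m\sum_{k\text{ odd}}\phi_k,\qquad f_b:=\sigma h+m\sum_{k\text{ even}}\phi_k,\qquad f_i:=\sigma h\quad(i\ne a,b).
\]
Then $\sigma D\le D_f\le(1+\sigma)D$. The individual upper constants are $m+\sigma$ for $a,b$ and $\sigma$ for the other agents, with average $2+\sigma$.

Let $E_k$ be the span of the first $k$ coordinate vectors. Since $\phi'(0)=0$ and the two terms in each bracket have opposite $x_k$-derivatives at $x_k=0$, we have $\nabla h(E_k)\subset E_k$. In particular $\nabla h(0)=0$. For $v\in E_k$, the minimizer of $h-\langle v,\cdot\rangle$ over $E_k$ is then a global minimizer, so $\nabla h^*(E_k)\subset E_k$.

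A local computation can therefore leave $E_k$ only at agent $a$ if $k$ is even, and only at agent $b$ if $k$ is odd. It then lands in $E_{k+1}$. Each new coordinate after the first requires a trip between $a$ and $b$. After fewer than $(n-1)d_{\mathcal G}$ rounds, every output has $x_n=0$.

For such $x$, the bound $\phi(t)\ge t-\nu$ and the identity $(1+2\sigma)c_k=c_{k-1}$ give
\[
f(x)\ge\sum_{k=1}^n(c_{k-1}x_{k-1}-c_kx_k)-(1+2\sigma)\nu\Sigma\ \ge\ 1+2\sigma\Sigma-\tfrac38 .
\]
On the other hand, $f(\one)=\sigma h(\one)$ and $h(\one)\le2\Sigma+\frac1{16}$. Hence $f(x)-\min f\ge1/2$.

If $\sigma=0$, take $x^\star=\one$. Otherwise $\sigma h(x^\star)\le f(x^\star)\le\sigma h(\one)$. In both cases $D(x^\star,0)\le h(\one)\le3\Sigma$ and $\Gamma\le f(\one)\le3\sigma\Sigma$. Finally, multiply $h$ by $R/(3\Sigma)$ and each $f_i$ by $(L-\mu)R/(3\Sigma)$.
\end{proof}

\subsection{Network-independent tuning}
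Let $r=0$. A \emph{network-independent linear mirror method} is an iteration
\begin{equation}\label{lin}
\nabla h(x_i^k)=\nabla h(x^0)-\sum_{t<k}\sum_j\big[p_{k-1-t}(W)\big]_{ij}\nabla f_j(x_j^t),
\end{equation}
where the real polynomials $p_n$ are fixed in advance and satisfy $\deg p_n\le\tau(n+1)$ and $p_n(1)=\alpha$ for some $\tau,\alpha>0$. The first condition allows $\tau$ rounds per iteration. The second says that identical agents perform mirror descent with stepsize $\alpha$. The class contains EXTRA \cite{extra}, NIDS \cite{nids} and gradient tracking, run in the mirror variables with any fixed stepsize and any fixed number of gossip steps.

\begin{theorem}\label{thm:imp}
Let $h(x)=-\log x$ and $x^0=1$. For every method \eqref{lin} there are a tree with lazy Metropolis weights and losses $f_i(x)=a_ix-b\log x$, with $a_i>0$ and $b\in(0,1]$, on which either some iterate is undefined or some agent fails to converge to the minimizer.
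\end{theorem}

\begin{proof}
Suppose the method succeeds on all these instances. Put $\widehat W:=2W-I$, and regard each $p_n$ as a polynomial in a variable $\xi$ standing for $\widehat W$. With $\vartheta=\nabla h(x)=-1/x$ we have $\nabla f_i(x)=a_i+b\vartheta$. So \eqref{lin} is linear in $\vartheta$, and its solution is
\[
\vartheta^k=-(1-\alpha b)^k\one-s_k^b(\widehat W)\,a,\qquad s_k^b:=\sum_{t<k}p_{k-1-t}\,(1-bs_t^b).
\]
The iterates exist only if $\vartheta^k<0$. Letting one $a_j\to\infty$ shows that $s_k^b(\widehat W)\ge0$ on every tree.

Take a rooted tree whose inner vertices have degree $N$ and whose leaves lie deeper than $\deg s_k^b$. Away from the leaves, $\widehat W$ is the simple random walk. As $N\to\infty$, the walk from the root is at depth $l$ at each time $l\le\deg s_k^b$ with probability tending to one. So the sum of the root's row of $s_k^b(\widehat W)$ over the vertices of depth $l$ tends to the coefficient of $\xi^l$. Hence every $s_k^b$ has nonnegative coefficients. By continuity in $b$, so does every $s_k^0=\sum_{n<k}p_n$.

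Fix $b=\min\{1,1/\alpha\}$ and $\zeta\in(0,1)$. We have $s_k^0(1)=\alpha k$ and $bs_k^b(1)=1-(1-\alpha b)^k\le1$. Therefore
\[
G(\xi):=(1-\zeta)\sum_ks_k^0(\xi)\zeta^k=\sum_np_n(\xi)\zeta^{n+1},\qquad Q(\xi):=b(1-\zeta)\sum_ks^b_k(\xi)\zeta^k
\]
converge on $[0,1]$ and are power series in $\xi$ with nonnegative coefficients. The recursion for $s_k^b$ gives $Q=bG/(1+bG)$.

Now $G(1)=\alpha\zeta/(1-\zeta)$. Since $s_k^0$ has nonnegative coefficients and degree at most $\tau k$, we have $(s_k^0)'(1)\le\tau\alpha k^2$. Thus $G'(1)\le\tau\alpha\zeta(1+\zeta)/(1-\zeta)^2$, and
\[
\frac{Q'(1)}{Q(1)}=\frac{G'(1)}{G(1)\big(1+bG(1)\big)}\le\frac{\tau(1+\zeta)}{1-\zeta+\alpha b\zeta}\le\frac{2\tau}{\alpha b}.
\]
The series $Q/Q(1)$ is a probability generating function with mean $Q'(1)/Q(1)$. Jensen's inequality gives $Q(1/2)\ge2^{-2\tau/(\alpha b)}Q(1)$. As $\zeta\uparrow1$ we have $Q(1)\to1$, so $Q(1/2)$ stays bounded away from zero.

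On the path with three vertices, $(1,0,-1)^\top$ is an eigenvector of $\widehat W$ with eigenvalue $1/2$. Hence $\vartheta_1^k-\vartheta_3^k=-s_k^b(1/2)(a_1-a_3)$. Convergence with $a_1\ne a_3$ forces $s_k^b(1/2)\to0$, and so $Q(1/2)\to0$ as $\zeta\uparrow1$. This is a contradiction.
\end{proof}

Theorem~\ref{thm:imp} concerns only the class \eqref{lin}. It does not apply to methods that modify the kernel, mix primal variables, or restart.

\section{Applications}\label{sec:app}
We specialize the results to the two problems that motivate \cite{datos}.

\subsection{Poisson inverse problems with $\ell_1$-regularization}
Let $f_i(x)=\sum_l(\langle a_{il},x\rangle-b_{il}\log\langle a_{il},x\rangle)$, with nonzero $a_{il}\in\R^d_+$ and counts $b_{il}\ge0$. Take $r=\lambda\|\cdot\|_1$, Burg's entropy $h(x)=-\sum_c\log x_c$, and $x^0=\one$. By \cite[Lemma~7]{bbt}, Assumption~\ref{ass:L} holds with $L_i=1+\sum_lb_{il}$. The Bregman step of Algorithm~\ref{alg:fixed} is explicit:
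\[
x_{i,c}^{k+1}=\ell_i^k/(\lambda-y^k_{i,c}).
\]
Theorem~\ref{thm:fixed}(a) guarantees that the denominator is positive.

A minimizer $x^\star$ over $\R^d_+$ may have zero entries, in which case $D(x^\star,x^0)=\infty$. The point $x=(1-1/K)x^\star+\one/K$ satisfies $g(x)\le g(\one)/K$ and $D(x,\one)\le\|x^\star\|_1+d\log K$. Theorem~\ref{thm:fixed}(b) then gives
\[
\sum_i\pi_i\big(u(\bar x_i^K)-u^\star\big)\le\frac{3g(\one)}K+\frac{5\bar L(\|x^\star\|_1+d\log K)+5\eta\Gamma}{\beta K}.
\]
No lower bound on the intensities $\langle a_{il},x\rangle$ is needed.

\subsection{Estimation of an inverse covariance matrix}
Let $f_i(X)=n_i(\operatorname{tr}(XY_i)-\log\det X)$, where $Y_i$ is the sample covariance of the $n_i$ observations of agent $i$. Let $r$ be the indicator of $\{aI\preceq X\preceq bI\}$ with $0<a<b$. The Euclidean condition number of $f$ on this set is $(b/a)^2$. Relative to $h=-\log\det$ we have $L=\mu$. By Theorem~\ref{thm:adapt}(c), Algorithm~\ref{alg:adapt} converges linearly with ratio $19/20$, whatever $a$, $b$ and the data are.

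\end{document}
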